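\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\begin{center}
{\bf\LARGE A Worst-Case Central Limit Theorem for\\[4pt] Martingales with Prescribed Marginals}

\vspace{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Finite-sample analyses of stochastic approximation, including that of online tensorial ICA, use martingale inequalities that constrain only the marginal distribution of each increment. In this paper, we identify the worst martingale that such information allows. For every centered increment distribution with finite variance, we construct an extremal law that asymptotically dominates all normalized sums on the test functions $(\cdot-x)_+^2$, and a single martingale that converges to it. The comparison has a nonasymptotic error bound and a dimension-free version in Hilbert space. Under a regularity condition, it determines the worst-case tail up to a constant factor and gives an exact law of the iterated logarithm. For standard normal increments, that tail has order $z^{-1/2}e^{-z/\sqrt2}$ and the almost sure envelope is $\sqrt{2n}\,\log\log n$. We also find the optimal constant, $(\alpha+2)/(2\alpha)$, in the concentration inequality for increments with bounded Orlicz $\psi_\alpha$-norms.
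\end{abstract}

\paragraph{Keywords:} Martingale, extremal law, Orlicz norm, law of the iterated logarithm, stochastic approximation

\section{Introduction}

Martingale concentration is the main tool for controlling the noise of a stochastic approximation algorithm. In their analysis of online tensorial independent component analysis (ICA), \citet[Theorem F.1]{LJ} use an inequality for supermartingale differences $X_i$ of the form
\begin{equation}\label{eq:LJ}
\PP\Big(\max_{n\le N}\sum_{i\le n}X_i\ge z\Big)
\le(\text{prefactor})\cdot
\exp\Big\{-\Big(\frac{c\,z^2}{\sum_i\|X_i\|_{\psi_\alpha}^2}\Big)^{\frac{\alpha}{\alpha+2}}\Big\},
\end{equation}
with $c=1/32$. Here $\|X\|_{\psi_\alpha}=\inf\{b>0:\EE\exp(|X/b|^\alpha)\le2\}$. Their noise is quartic in the data, so $\alpha=1/2$, and this is the origin of the factor $\log^{5/2}$ in their error bound.

The hypothesis of \eqref{eq:LJ} makes no reference to conditional tails or conditional variances. Apart from the supermartingale property, it concerns one increment at a time. This suggests a question: \emph{if only the distribution of each increment is known, which martingale is the worst, and what takes the place of the Gaussian law?}

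The example of \citet{FGL}, which shows that the power $\alpha/(\alpha+2)$ is optimal, draws a random scale once and multiplies it by independent signs. A worse martingale reassigns the scales at every step. It ranks the paths by their current position and gives the largest available increments to the leading paths. We call this the \emph{ranked walk} (Algorithm \ref{algo}) and prove that it is extremal.

\paragraph{Overview of the Main Result and Contributions}
A centered distribution $\nu$ has a nonincreasing \emph{variance profile} $v$ on $(0,1)$, defined in \S\ref{sec:law}. If $Y\sim\nu$ is symmetric, then $v(u)$ is the upper $u$-quantile of $Y^2$.

\begin{theorem}[Informal version of Theorem \ref{theo:main} in \S\ref{sec:law}]
Let $\nu$ have mean zero and variance one. Let $k$ be the positive solution of
$$
kk''=-v\ \text{ on }(0,1),\qquad k(0)=k(1)=0,
$$
and let $\xi=k'(U)$ with $U$ uniform on $(0,1)$. Then for every real $x$,
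$$
\lim_{N\to\infty}\ \sup\ \EE\Big(\frac{Y_1+\dots+Y_N}{\sqrt N}-x\Big)_+^2=\EE(\xi-x)_+^2,
$$
where the supremum is over martingale differences with each $Y_i\sim\nu$. The ranked walk attains the limit for all $x$ at once, and its normalized sums converge in distribution to $\xi$.
\end{theorem}

We are not aware of an earlier treatment of this extremal problem. Our contributions are the following:
\begin{enumerate}[label=(\roman*)]
\item We prove the comparison for weighted sums with an explicit error, assuming only a finite variance. A radial version holds in every Hilbert space and gives the exact limiting worst-case moments of all orders above two [Theorem \ref{theo:main}, Corollary \ref{coro:moment}].
\item For regular tails, we determine the limiting worst-case tail probability within a factor $e^2/2+o(1)$, and we prove an exact law of the iterated logarithm for identically distributed martingale differences [Theorems \ref{theo:tail} and \ref{theo:lil}].
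\item We prove \eqref{eq:LJ} with $c=(\alpha+2)/(2\alpha)$, also in Hilbert space, and show that this constant is optimal. Under such noise, no estimator improves on the sample mean even in the leading constant [Theorems \ref{theo:orlicz} and \ref{theo:minimax}].
\end{enumerate}

\paragraph{Organization}
\S\ref{sec:law} treats increments with a prescribed distribution, and \S\ref{sec:orlicz} treats increments with bounded Orlicz norms. \S\ref{sec:related} reviews further literature and \S\ref{sec:summary} concludes. The proofs are in the Appendix.

\begin{algorithm}[!tb]
\caption{Ranked Walk (notation of \S\ref{sec:law})}\label{algo}
\begin{algorithmic}
\STATE Set $S_0=0$
\FOR{$n=1,2,\dots$}
\STATE Let $p_{n-1}(x)=\PP(R_{n-1}>x)$, draw a fresh uniform $V_n\in(0,1)$, and form the rank
$$U_n=(1-V_n)\,p_{n-1}(R_{n-1})+V_n\,p_{n-1}(R_{n-1}-)$$
\STATE Draw $Y_n$ from the two-point law $\nu_{U_n}$ and set $S_n=S_{n-1}+b_nY_n$
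\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Extremal Martingales: Prescribed Distribution Case}\label{sec:law}

Let $Y\sim\nu$ be real, with mean zero and variance one.

\begin{assumption}[Marginal distributions]\label{assu:marg}
The $Y_i$ are martingale differences for a filtration $(\cF_i)$, and one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item each $Y_i$ is real with distribution $\nu$;
\item $\nu$ is symmetric, the $Y_i$ take values in a separable real Hilbert space, and each $\|Y_i\|$ is distributed as $|Y|$.
\end{enumerate}
\end{assumption}

No stationarity is required. Given deterministic weights $b_i>0$ with $\sum_{i\le N}b_i^2=1$, put
$$
S_n=\sum_{i\le n}b_iY_i,\qquad \beta=\max_ib_i,\qquad R_n=R(S_n),\qquad p_n(x)=\PP(R_n>x).
$$
We treat two settings together. In the \emph{one-sided} setting, (i) holds, $R(s)=s$ and $I=\RR$. In the \emph{radial} setting, (i) or (ii) holds, $R(s)=\|s\|$ and $I=[0,\infty)$.

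We first write $\nu$ as a mixture of nested two-point laws, a classical construction studied by \citet{Pin09}. For $0<s<\EE Y_+$ let
$y_\pm(s)=\inf\{y>0:\EE[|Y|;\pm Y>y]\le s\}$.
These functions are positive and nonincreasing, and they carry Lebesgue measure to $y\,\PP(\pm Y\in dy)$ on $(0,\infty)$. Hence the restriction of $\nu$ to $\RR\setminus\{0\}$ is $\int(\delta_{y_+}/y_++\delta_{-y_-}/y_-)\,ds$. Change variables by $du=(1/y_++1/y_-)\,ds$, and set $y_\pm(u)=0$ for $u\ge\PP(Y\ne0)$. Then
$$
\nu=\int_0^1\nu_u\,du,\qquad\text{where $\nu_u$ is the centered law on }\{-y_-(u),\,y_+(u)\}.
$$
The variance profile and its integral are
$$
v(u)=\mathrm{Var}(\nu_u)=y_+(u)\,y_-(u),\qquad \Psi(u)=\int_0^{u\wedge1}v .
$$
The function $\Psi$ is concave and nondecreasing, with $\Psi(0)=0$ and $\Psi(1)=1$. It is therefore subadditive, and $\Psi(u)\ge u$ on $[0,1]$.

In Algorithm \ref{algo} the randomized rank $U_n$ is uniform, so the ranked walk satisfies Assumption \ref{assu:marg}(i). With equal weights its increments $Y_n$ do not depend on $N$. Also $\{R_{n-1}>x\}=\{U_n<p_{n-1}(x)\}$ almost surely, so the ranked walk satisfies
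\begin{equation}\label{eq:ranked}
\EE[Y_n^2;\,R_{n-1}>x]=\Psi(p_{n-1}(x)).
\end{equation}

\begin{lemma}[Extremal Laws]\label{lemm:law}
In each setting there is a unique continuous $k$ on $[0,1]$, positive with locally absolutely continuous derivative on $(0,1)$, such that
$$
kk''=-v\ \text{ a.e.},\qquad k(0)=0,\qquad
\begin{cases}k(1)=0&\text{(one-sided)},\\ k'(1-)=0&\text{(radial)}.\end{cases}
$$
For $U$ uniform on $(0,1)$, the variable $Z=k'(U)$ satisfies $\EE Z^2=1$ and
\begin{equation}\label{eq:stein}
\EE[Z(Z-x)_+]=\Psi(\PP(Z>x)),\qquad x\in I .
\end{equation}
\end{lemma}

In the one-sided setting $Z$ is the centered variable $\xi$ of the Introduction. In the radial setting $Z\ge0$. The error in our comparison is
$$
\Delta(\beta)=\inf_{M\ge1}\Big\{9\,\Psi\big(\sqrt{M\beta}\big)+2\,\EE[Y^2;|Y|>M]\Big\},
$$
which tends to zero with $\beta$.

\begin{theorem}[Worst-Case Central Limit Theorem]\label{theo:main}
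Let Assumption \ref{assu:marg} hold. In either setting,
$$
\EE(R_N-x)_+^2\le\EE(Z-x)_+^2+\Delta(\beta)\qquad\text{for all }x\in I .
$$
The ranked walk also satisfies $\EE(R_N-x)_+^2\ge\EE(Z-x)_+^2-\Delta(\beta)$ for all $x\in I$. For this walk, $R_N$ converges in distribution to $Z$ as $\beta\to0$.
\end{theorem}

\begin{corollary}[Exact Worst-Case Moments]\label{coro:moment}
If $\EE|Y|^q<\infty$ for some $q>2$, then $\sup\EE(R_N)_+^q\to\EE Z_+^q<\infty$ as $\beta\to0$. The supremum is over all sequences allowed in the given setting.
\end{corollary}

For Rademacher increments, $v\equiv1$, $k$ is the Gaussian isoperimetric profile, and $\xi$ is standard normal. For a second example, let $Y$ be symmetric with $\PP(|Y|>y)=e^{-y^2}$. Then $v(u)=\log(1/u)$ and $k(u)=u\log(1/u)$, so $\xi+1$ is a standard exponential variable. Symmetric sub-Gaussian increments can thus add up to an exponential limit law.

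\subsection{Tail Probabilities and the Law of the Iterated Logarithm}

Deviations are governed by the variance profile on a logarithmic scale:
$$
w(\ell)=v(e^{-\ell}),\qquad \Lambda(L)=\int_0^Lw(\ell)\,d\ell .
$$

\begin{assumption}[Regular tails]\label{assu:reg}
$w(\ell+\log\ell)/w(\ell)\to1$ as $\ell\to\infty$.
\end{assumption}

This holds for every bounded $\nu$, and for symmetric $\nu$ with Gaussian, Weibull or lognormal tails.

\begin{theorem}[Worst-Case Tail]\label{theo:tail}
Let Assumption \ref{assu:reg} hold and let $b_i=N^{-1/2}$. In either setting, let $\pi_N(z)$ be the supremum of $\PP(\max_{n\le N}R_n\ge z)$ under Assumption \ref{assu:marg}. Then
$$
\PP(Z>z)\le\liminf_{N\to\infty}\pi_N(z)\le\limsup_{N\to\infty}\pi_N(z)\le\Big(\frac{e^2}{2}+o(1)\Big)\PP(Z>z)
\qquad(z\to\infty).
$$
The upper $e^{-L}$-quantile of $Z$ is asymptotic to $\sqrt{2\Lambda(L)}$. If in addition $w(\ell)\asymp\ell^\gamma$ for some $\gamma>0$, then
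$\PP(Z>z)\asymp\exp\{-\Lambda^{-1}(z^2/2)\}$.
\end{theorem}

\begin{theorem}[Law of the Iterated Logarithm]\label{theo:lil}
Under Assumptions \ref{assu:marg} and \ref{assu:reg},
$$
\limsup_{n\to\infty}\frac{\|Y_1+\dots+Y_n\|}{\sqrt{2n\,\Lambda(\log\log n)}}\le1\qquad\text{almost surely}.
$$
For every such $\nu$, some real sequence with marginals $\nu$ attains equality almost surely.
\end{theorem}

The usual deviation $\sqrt{2L}$ at confidence $1-e^{-L}$ is therefore replaced by $\sqrt{2\Lambda(L)}$. For $\nu=N(0,1)$, Mills' ratio gives $w(\ell)=2\ell-\log\ell+O(1)$, and hence $\Lambda(L)=L^2-L\log L+O(L)$. It follows that $\Lambda^{-1}(z^2/2)=z/\sqrt2+\frac12\log z+O(1)$. The worst-case tail then has order $z^{-1/2}e^{-z/\sqrt2}$, and the envelope is $\sqrt{2n}\,\log\log n$. For asymmetric $\nu$, the formula $v=y_+y_-$ shows that both tails of the increments enter equally: $Y$ and $-Y$ have the same extremal law.

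\subsection{Key Lemma in the Comparison Analysis}

Write $F_n(x)=\EE(R_n-x)_+^2$.

\begin{lemma}\label{lemm:key}
Let Assumption \ref{assu:marg} hold. Fix $M\ge1$, and put $c=M\beta$ and $\lambda=\EE[Y^2;|Y|>M]$. For $x\in I$,
$$
F_n(x)-F_{n-1}(x)\le b_n^2\big[\Psi(p_n(x-2c))+2\lambda\big].
$$
The ranked walk also satisfies $F_n(x)-F_{n-1}(x)\ge b_n^2\big[\Psi(p_n(x+2c))-2\lambda\big]$.
\end{lemma}

Since $F_n''=2p_n$, the lemma says that every admissible martingale gives an approximate subsolution of
\begin{equation}\label{eq:pde}
\partial_tF=\Psi\big(\tfrac12\partial_x^2F\big),
\end{equation}
and that the ranked walk gives an approximate solution. By \eqref{eq:stein}, the function $\EE(\sqrt tZ-x)_+^2$ solves \eqref{eq:pde} exactly. Theorem \ref{theo:main} will follow from a maximum principle.

\section{Extremal Martingales: Bounded Orlicz Norm Case}\label{sec:orlicz}

A symmetric law with tail close to $e^{-y^\alpha}$ has $w(\ell)\sim\ell^{2/\alpha}$, so $2\Lambda(L)\sim\frac{2\alpha}{\alpha+2}L^{(\alpha+2)/\alpha}$. Theorem \ref{theo:tail} thus suggests the best constant in \eqref{eq:LJ}. A separate argument shows that this constant is valid for every $N$ and all weights.

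\begin{theorem}[Concentration with the Optimal Constant]\label{theo:orlicz}
Let $\alpha>0$, $K>1$ and $b_1,\dots,b_N>0$. Let the $X_i$ be real supermartingale differences with $R(s)=s$, or Hilbert-valued martingale differences with $R(s)=\|s\|$. If $\EE\exp(\|X_i/b_i\|^\alpha)\le K$ for each $i$, then for all $z>0$,
\begin{equation}\label{eq:sharp}
\PP\Big(\max_{n\le N}R\Big(\sum_{i\le n}X_i\Big)\ge z\Big)
\le Ke^{2+\frac2\alpha+\frac\alpha2}
\exp\Big\{-\Big(\frac{\alpha+2}{2\alpha}\cdot\frac{z^2}{\sum_ib_i^2}\Big)^{\frac{\alpha}{\alpha+2}}\Big\}.
\end{equation}
Conversely, let $z=z_N\to\infty$ with $z=o(N^{1/2+1/\alpha})$. There are identically distributed real martingale differences $X_1,\dots,X_N$ with $\EE\exp(|X_i|^\alpha)=K$ and
$$
\PP\Big(\sum_{i\le N}X_i\ge z\sqrt N\Big)\ge\exp\Big\{-(1+o(1))\Big(\frac{\alpha+2}{2\alpha}\,z^2\Big)^{\frac{\alpha}{\alpha+2}}\Big\}.
$$
\end{theorem}

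One might hope to avoid this tail by clipping the observations or taking a median of means. Suppose that we observe $\theta+X_1,\dots,\theta+X_N$, where $\theta\in\RR$ and the $X_i$ are real martingale differences with $\|X_i\|_{\psi_\alpha}\le1$. Let $r_N(\delta)$ be the infimum of those $r$ for which some estimator satisfies $\PP(|\hat\theta-\theta|>r)\le\delta$ for all $\theta$ and all such noise.

\begin{theorem}[Exact Minimax Confidence Radius]\label{theo:minimax}
If $\delta\to0$ and $\log\delta^{-1}=o(N)$, then
$$
r_N(\delta)\sim\sqrt{\frac{2\alpha}{\alpha+2}}\cdot\frac{\log^{1/2+1/\alpha}\delta^{-1}}{\sqrt N},
$$
and the sample mean attains this radius asymptotically.
\end{theorem}

Three remarks are in order:
\begin{enumerate}[label=(\roman*)]
\item For $\alpha=1$ and fixed $x>0$, the largest possible value of $\PP(\sum_{i\le N}X_i\ge Nx)$ under $\EE e^{|X_i|}\le K$ is $\exp\{-(1+o(1))(3x^2N/2)^{1/3}\}$. This gives the exact constant for the rate $N^{1/3}$ found by \citet{LV}.
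\item The earlier values of $c$ in \eqref{eq:LJ} are $1/16$ for equal weights \citep{FGL}, $1/32$ for general weights \citep{Li,LJ}, and $1/64$ for vectors \citep{Li}. A much better value follows by optimizing over $q$ in the inequality $\|\sum X_i\|_q^2\le(q-1)\sum\|X_i\|_q^2$ of \citet{Rio}. It still falls short of the optimum by the factor $e^{-1}(1+\alpha/2)^{2/\alpha}<1$.
\item For $\alpha=1/2$, the case used for online tensorial ICA, the constant rises from $1/32$ to $5/2$. By Theorem \ref{theo:minimax}, marginal $\psi_{1/2}$ bounds alone force the factor $\log^{5/2}\delta^{-1}$ on every estimator of a mean. We do not claim that this factor is necessary for the ICA iteration itself, whose noise also obeys conditional bounds.
\end{enumerate}

\section{Additional Related Literature}\label{sec:related}

Stationary ergodic martingale differences with finite variance obey the Gaussian central limit theorem \citep{Bil} and the classical law of the iterated logarithm \citep{Stout}. For differences that are only identically distributed, \citet{Elton} showed that $L\log L$ is the sharp condition for the strong law. Theorems \ref{theo:main} and \ref{theo:lil} describe the fluctuations in this second class. Recent work extends the Lesigne--Voln\'y inequalities to noncommutative martingales \citep{JLZ}, sharpens concentration under conditional Orlicz norms \citep{SL}, and obtains optimal rates of Gaussian approximation when the quadratic variation is controlled \citep{SS}.

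Several of our tools come from earlier work. Comparison on the functions $(\cdot-x)_+^2$, and the passage from there to tails with the factor $e^2/2$, are due to \citet{Pin98} and \citet{Ben}. Worst-case limits described by nonlinear parabolic equations occur in the theory of \citet{Peng}, where conditional variances are confined to an interval. Our constraint instead couples different paths, and the unknown in \eqref{eq:pde} is a transform of the law of the martingale. The link between rank-based volatility and porous medium equations is known from \citet{Shk} and \citet{JR}. The new point here is that these dynamics are extremal. The equation $kk''=-1$ governs the maximal variation of a bounded martingale \citep{MZ}. Finally, the proof of \eqref{eq:sharp} adapts the weighted Cauchy--Schwarz step in the proof of Pinsker's inequality by \citet{Kem}, and the proof of Theorem \ref{theo:minimax} uses Le Cam's two-point method.

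\section{Summary}\label{sec:summary}

We have shown that martingales with a prescribed increment distribution have an extremal limit law, which is determined by $kk''=-v$ and attained by the ranked walk. This law yields exact worst-case moments and an exact law of the iterated logarithm, and its tail identifies the optimal constant in the Orlicz concentration inequality. We have not determined the exact constant in Theorem \ref{theo:tail}, or the set of all possible limit laws for a given $\nu$.

\newpage\appendix
\section*{Appendix}

The main results are proved in \S\ref{app:main}. The lemmas behind the comparison are proved in \S\ref{app:comp}, and those behind the tail estimates in \S\ref{app:tail}.

\paragraph{Notations}
We write $x_+=\max(x,0)$, $x\wedge y=\min(x,y)$ and $\EE[X;A]=\EE[X1_A]$. The relation $f\sim g$ means $f/g\to1$, and $f\asymp g$ means that $f/g$ is eventually bounded above and below by positive constants. These constants may depend on $\nu$ or $\alpha$. The standard normal tail is $\bar\Phi$.

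\section{Deferred Proofs of Main Results}\label{app:main}

\subsection{Proof of Theorem \ref{theo:main} and Corollary \ref{coro:moment}}

\begin{proof}[Proof of Theorem \ref{theo:main}]
Fix $M\ge1$, take $c,\lambda$ from Lemma \ref{lemm:key}, and put
$$
h=\sqrt c,\qquad t_n=\sum_{i\le n}b_i^2,\qquad F(t,x)=\EE(\sqrt tZ-x)_+^2,\qquad W_n=F_n-F(t_n,\cdot).
$$
\begin{enumerate}[label=(\arabic*)]
\item \emph{Boundary behavior.} The function $W_n$ is $C^1$ on $I$, and $W_0=0$. Both $R_n$ and $\sqrt{t_n}Z$ have second moment $t_n\le1$. In the one-sided setting both are centered, so for $x<0$ we may use $\EE(X-x)_+^2=\EE X^2+x^2-\EE(x-X)_+^2$. It follows that $|W_n|\le1$ and that $W_n$ tends to zero at each infinite end of $I$. In the radial setting we also have $W_n(0)=0$ and $|W_n'|\le2$.

Consequently, if $\sup_IW_n>2h$, the supremum is attained at a point $x$ with $[x-h,x+h]\subset I$ and $W_n'(x)=0$. The same is true of an infimum below $-2h$. If $h>1/2$, then $|W_N|\le1\le9\Psi(h)$ already. We therefore assume $h\le1/2$, so that $2c\le h$.

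\item \emph{The self-similar solution.} Let $J(y)=\EE[Z(Z-y)_+]$. Then $\partial_tF(t,x)=J(x/\sqrt t)$, and $J'(y)=-\EE[Z;Z>y]$ almost everywhere. Hence $|J'(y)|\le1$ and $|yJ'(y)|\le1$ on $I$; for $y<0$, use $\EE[Z;Z>y]=-\EE[Z;Z\le y]$. This gives $|\partial_tJ(x/\sqrt t)|\le1/(2t)$ and
\begin{equation}\label{eq:time}
\big|F(t_n,x)-F(t_{n-1},x)-b_n^2J(x/\sqrt{t_n})\big|
\le\frac12\int_{t_{n-1}}^{t_n}\log\frac{t_n}{t}\,dt
\le\frac{b_n^4}{2t_n}\le\frac{\beta b_n^2}{2\sqrt{t_n}} .
\end{equation}
Here the integral equals $t_n[r+(1-r)\log(1-r)]\le t_nr^2$ with $r=b_n^2/t_n$. Define
$$
\epsilon_n=b_n^2\Big[\Psi(4h)+2\lambda+\frac{h+\beta/2}{\sqrt{t_n}}\Big].
$$

\item \emph{Upper bound.} Suppose that $\sup_IW_n>2h$ is attained at $x$. Write $p(y)=\PP(\sqrt{t_n}Z>y)$. The derivative $W_n'$ is Lipschitz, with $W_n''=2(p_n-p)$ almost everywhere. Taylor's formula and the monotonicity of $p_n$ and $p$ give
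\begin{align*}
0\ge W_n(x-h)-W_n(x)&=2\int_0^h(h-r)\,[p_n(x-r)-p(x-r)]\,dr\\
&\ge(h-2c)^2p_n(x-2c)-h^2p(x-h).
\end{align*}
Since $c=h^2$, this implies $p_n(x-2c)\le p(x-h)+4h$. By subadditivity and \eqref{eq:stein},
$$
\Psi(p_n(x-2c))\le J\Big(\frac{x-h}{\sqrt{t_n}}\Big)+\Psi(4h)\le J\Big(\frac{x}{\sqrt{t_n}}\Big)+\frac{h}{\sqrt{t_n}}+\Psi(4h).
$$
Lemma \ref{lemm:key} and \eqref{eq:time} now yield $W_n(x)\le W_{n-1}(x)+\epsilon_n$. In all cases, then,
$$
\sup_IW_n\le\max\Big\{2h,\ \sup_IW_{n-1}+\epsilon_n\Big\}.
$$
We have $\sum_nb_n^2/\sqrt{t_n}\le\int_0^1t^{-1/2}dt=2$ and $\beta\le h\le\Psi(h)$. Therefore
$$
\sup_IW_N\le2h+\sum_n\epsilon_n\le4h+\beta+\Psi(4h)+2\lambda\le9\Psi(h)+2\lambda .
$$

\item \emph{Lower bound for the ranked walk.} Suppose that $\inf_IW_n<-2h$ is attained at $x$. Splitting the integral at $r=2c$ gives
$$
0\le2\int_0^h(h-r)\,[p_n(x+r)-p(x+r)]\,dr\le4ch+h^2p_n(x+2c)-h^2p(x+h).
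$$
Hence $p(x+h)\le p_n(x+2c)+4h$, and so
$$
\Psi(p_n(x+2c))\ge J(x/\sqrt{t_n})-h/\sqrt{t_n}-\Psi(4h).
$$
The second part of Lemma \ref{lemm:key} and \eqref{eq:time} give $W_n(x)\ge W_{n-1}(x)-\epsilon_n$. Summing as in (3) shows that $\inf_IW_N\ge-9\Psi(h)-2\lambda$.
\end{enumerate}
Optimizing over $M$ proves both inequalities. When convex functions converge pointwise, their derivatives converge at interior points where the limit is differentiable. Apply this first to $F_N$ and then to $\EE(R_N-x)_+=-F_N'(x)/2$. The tail functions converge at continuity points, which is convergence in distribution.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:moment}]
For Hilbert-valued martingale differences and $q\ge2$, the square function inequality of \citet{Bur} and Minkowski's inequality give
$\|\sum X_i\|_{L^q}^2\le(q-1)^2\sum\|X_i\|_{L^q}^2$.
Split $Y_i$ into the conditionally centered versions of $Y_i1_{\|Y_i\|\le M}$ and $Y_i1_{\|Y_i\|>M}$. The first weighted sum has $L^{2q}$ norm at most $4qM$. The second has $L^q$ norm at most $2q\|Y1_{|Y|>M}\|_{L^q}$. Hence $\|S_N\|^q$ is uniformly integrable over all admissible sequences and weights.

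For $A>0$ let $f_A(r)=\frac12q(q-1)(q-2)\int_0^A(r-x)_+^2x^{q-3}dx$. Then $0\le f_A(r)\le r_+^q$, with equality on the right for $r\le A$. Theorem \ref{theo:main} gives $\sup\EE f_A(R_N)\to\EE f_A(Z)$. Uniform integrability lets us send $A\to\infty$.
\end{proof}

\subsection{Proof of Theorems \ref{theo:tail} and \ref{theo:lil}}

\begin{proof}[Proof of Theorem \ref{theo:tail}]
The lower bound follows from the convergence of the ranked walk. For the upper bound, let $Q(L)$ be the upper $e^{-L}$-quantile of $Z$. Apply Doob's inequality to the submartingale $(R_n-Q(L-2))_+^2$. By Theorem \ref{theo:main} and Lemma \ref{lemm:quantile},
\begin{equation}\label{eq:doob}
\PP\Big(\max_{n\le N}R_n\ge Q(L)\Big)
\le\frac{\EE(Z-Q(L-2))_+^2+\Delta(\beta)}{(Q(L)-Q(L-2))^2}
\le\Big(\frac{e^2}2+o(1)\Big)e^{-L}+O(L)\,\Delta(\beta)
\end{equation}
as $L\to\infty$, uniformly in $N$ and in the martingale. Let $N\to\infty$. The statements about $Z$ are part of Lemma \ref{lemm:quantile}.
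\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:lil}]
Fix $r>1$, and apply the radial form of \eqref{eq:doob} with $N_j=\lceil r^j\rceil$ and $L_j=\log j+2\log\log j$. The bounds are summable in $j$, since $\Delta(N_j^{-1/2})$ decays geometrically by Lemma \ref{lemm:regular}(ii). Almost surely, for all large $j$,
$$
\max_{n\le N_j}\|Y_1+\dots+Y_n\|\le\sqrt{N_j}\,Q(L_j)\sim\sqrt{2N_j\Lambda(L_j)} .
$$
For $N_{j-1}<n\le N_j$, Lemma \ref{lemm:regular}(iii) gives $\Lambda(L_j)\sim\Lambda(\log\log n)$. The limit superior is thus at most $\sqrt r$, and we let $r\downarrow1$.

For equality, take $N_j=j^j$. On each large epoch $(N_{j-1},N_j]$, use an independent sequence from Lemma \ref{lemm:relay} with $L=\log j$. Its hypothesis holds because $\kappa(L)=O(j)$. Use independent draws from $\nu$ on the first few epochs. With probability at least $1/j$, the sum over epoch $j$ is at least
$$
(1-o(1))\sqrt{2(N_j-N_{j-1})\Lambda(\log j)}\sim\sqrt{2N_j\Lambda(\log\log N_j)} .
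$$
By the second Borel--Cantelli lemma, this happens infinitely often. The sum up to $N_{j-1}$ is negligible in comparison, by the upper bound and $N_{j-1}/N_j\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{theo:orlicz}}

\begin{proof}
Rescale so that $\sum b_i^2=1$, and put $\rho=2/\alpha$. Let $A$ be the event in \eqref{eq:sharp}. We may assume that $\PP(A)=e^{-L}>0$.
\begin{enumerate}[label=(\arabic*)]
\item \emph{Duality.} Replace the increments after the first crossing by zero, which preserves the hypotheses. Then $S=\sum_{i\le N}X_i$ satisfies $R(S)\ge z$ on $A$. Let $D_N=e^L1_A\,S/\|S\|$ and $D_i=\EE[D_N\mid\cF_i]$, so that $\EE\|D_i\|\le1$. In the supermartingale case $D_i\ge0$. In both cases, therefore, $\EE\langle X_i,D_{i-1}\rangle\le0$, and
\begin{equation}\label{eq:dual}
z\le\EE\langle S,D_N\rangle=\sum_i\EE\langle X_i,D_i\rangle\le\sum_i\EE\langle X_i,D_i-D_{i-1}\rangle .
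\end{equation}

\item \emph{A weight.} Set
$$
T=L+\log K+\rho+1,\qquad a=\frac{\rho\,e^{L-T}}{T-\rho},\qquad
\varphi(y)=\sup_{t\ge0}\frac{t^\rho}{y+ae^t}\quad(y\ge0).
$$
The function $\varphi$ is positive, continuous, nonincreasing and convex. Let $\bar D_i=(2\|D_{i-1}\|+\|D_i\|)/3$. Taking $t=\|X_i/b_i\|^\alpha$ in the definition of $\varphi$ gives
\begin{equation}\label{eq:first}
\EE\frac{\|X_i\|^2}{\varphi(\bar D_i)}\le b_i^2\,\EE\big[\bar D_i+a\exp(\|X_i/b_i\|^\alpha)\big]\le b_i^2(1+Ka).
\end{equation}

\item \emph{Telescoping.} Define $\Gamma$ by $\Gamma''=\varphi$ and $\Gamma(0)=\Gamma'(0)=0$. The Hessian of $m\mapsto\Gamma(\|m\|)$ has radial eigenvalue $\varphi(\|m\|)$ and tangential eigenvalue $\Gamma'(\|m\|)/\|m\|\ge\varphi(\|m\|)$. Use Taylor's formula, the monotonicity of $\varphi$, and then Jensen's inequality for the density $2(1-r)$:
\begin{align*}
\EE\Gamma(\|D_i\|)-\EE\Gamma(\|D_{i-1}\|)
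&\ge\EE\Big[\|D_i-D_{i-1}\|^2\int_0^1(1-r)\,\varphi\big((1-r)\|D_{i-1}\|+r\|D_i\|\big)\,dr\Big]\\
&\ge\tfrac12\,\EE\big[\|D_i-D_{i-1}\|^2\varphi(\bar D_i)\big].
\end{align*}
The left sides sum to at most $e^{-L}\Gamma(e^L)\le\Gamma'(e^L)$. Applying Cauchy--Schwarz to \eqref{eq:dual} and using \eqref{eq:first}, we obtain
\begin{equation}\label{eq:cs}
z^2\le2(1+Ka)\int_0^{e^L}\varphi(y)\,dy .
\end{equation}

\item \emph{Evaluation.} The logarithm of $t^\rho/(y+ae^t)$ is strictly concave in $t$. Its maximizer satisfies $y=ae^t(t-\rho)/\rho$, and there $\varphi(y)=\rho t^{\rho-1}/(ae^t)$. By the choice of $a$, the maximizer runs from $\rho$ to $T$ as $y$ runs from $0$ to $e^L$. Hence
$$
\int_0^{e^L}\varphi=\int_\rho^Tt^{\rho-1}(t+1-\rho)\,dt\le\frac{T^{\rho+1}}{\rho+1}+\frac{T^\rho}{\rho}\le\frac{(T+1/\rho)^{\rho+1}}{\rho+1}.
$$
Now $Ka=\rho e^{-\rho-1}/(T-\rho)$ and $T\ge\rho+1$, so that $T/(T-\rho)\le\rho+1$. Thus \eqref{eq:cs} gives
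$$
\Big(\frac{\rho+1}{2}z^2\Big)^{\frac1{\rho+1}}
\le\Big(T+\frac1\rho\Big)\Big(1+\frac{Ka}{\rho+1}\Big)
\le T+\frac1\rho+\rho e^{-\rho-1}+e^{-1}
\le L+\log K+\rho+\frac1\rho+2 .
$$
This is \eqref{eq:sharp}.

\item \emph{Optimality.} Let $Y$ be symmetric with $\PP(|Y|^\alpha>t)=e^{-t}(1+t/(K-1))^{-2}$. Then $\EE\exp(|Y|^\alpha)=K$, $w(\ell)\sim\ell^\rho$ and $\Lambda(L)\sim L^{\rho+1}/(\rho+1)$. Lemma \ref{lemm:relay} is invariant under rescaling of $Y$, and $\kappa$ is bounded by symmetry. Apply that lemma with
$$
L=(1+\epsilon)\Big(\frac{\rho+1}2z^2\Big)^{1/(\rho+1)}=o(N).
$$
For large $N$, the sum is at least $z\sqrt N$ with probability at least $e^{-L}$. Let $\epsilon\downarrow0$ slowly.\qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of Theorem \ref{theo:minimax}}

\begin{proof}
The upper bound is \eqref{eq:sharp} with $R(s)=|s|$ and $K=2$. For the lower bound, put $L=\log\delta^{-1}$ and $\rho=2/\alpha$. Fix $\epsilon\in(0,1)$, and then $H\ge1$ so large that $\tau=\sqrt{2H(1-\epsilon)}$ satisfies $\bar\Phi(\tau)\ge2e^{-H}$. Let $m=\lfloor L/H\rfloor-1$ and $j_0=\lceil\epsilon m\rceil$. With $j$ ranging over $j_0\le j<m$, set
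$$
s_j=(1-\epsilon)(jH)^{1/\alpha},\qquad \mu^2=\frac{\tau^2}{N}\sum_js_j^2 .
$$
Divide the $N$ observations into blocks of lengths $n_j\sim Ns_j^2/\sum_is_i^2$. Since $L=o(N)$, we have $n_j\to\infty$, $\mu/s_j\to0$ and $\mu\sqrt{n_j}/s_j\to\tau$, uniformly in $j$.

Let $P_j^\pm$ be the law of $n_j$ independent variables with values in $\{-s_j,s_j\}$ and mean $\pm\mu$. On outcomes with nonpositive sum, $P_j^+\le P_j^-$ pointwise. By the Berry--Esseen theorem, the $P_j^+$-probability of these outcomes tends to $\bar\Phi(\tau)$ uniformly in $j$. For large $N$ there is therefore a measure $P_j^0$ of mass $e^{-H}$ that is dominated by both $P_j^+$ and $P_j^-$.

Under $\theta=\pm\mu$, declare the first block active with probability $e^{-j_0H}$. In an active block $j$, draw the observations from $P_j^\pm$, and remain active afterwards with probability $dP_j^0/dP_j^\pm$. Once the process is inactive, the noise is zero. This noise is a martingale difference sequence. Block $j$ is active with probability $e^{-jH}$, and in it $|X_i|\le s_j+\mu\le(jH)^{1/\alpha}$. Hence $\EE\exp(|X_i|^\alpha)\le2$.

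Both laws of the observations dominate $e^{-j_0H}\bigotimes_jP_j^0$, whose mass is $e^{-mH}>2\delta$. If $r<\mu$, no estimate is within $r$ of both $\mu$ and $-\mu$, so the two error probabilities sum to more than $2\delta$. Thus
$$
r_N(\delta)^2\ge\mu^2\sim(1-\epsilon)^3(1-\epsilon^{\rho+1})\,\frac{2L^{\rho+1}}{(\rho+1)N}.
$$
Let $\epsilon\downarrow0$.
\end{proof}

\section{Secondary Lemmas in the Comparison Analysis}\label{app:comp}

\begin{lemma}\label{lemm:budget}
Under Assumption \ref{assu:marg}, $\EE[\|Y_n\|^2;A]\le\Psi(\PP(A))$ for all $A\in\cF_{n-1}$. Moreover, $\Psi(\PP(|Y|>M))\le\EE[Y^2;|Y|>M]$ for all $M>0$.
\end{lemma}

\begin{proof}
We may assume that $u_0=\PP(A)\in(0,1)$. The quadratic $\chi(y)=(y+y_-(u_0))(y-y_+(u_0))$ is nonnegative on the support of $\nu_u$ for $u\le u_0$, and nonpositive on it for $u\ge u_0$. Also $\int\chi\,d\nu_u=v(u)-v(u_0)$. Hence $\EE\chi(Y)_+=\Psi(u_0)-u_0v(u_0)$. In case (i), $\EE[Y_n;A]=0$, so
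$$
\EE[Y_n^2;A]=\EE[\chi(Y_n);A]+u_0v(u_0)\le\Psi(u_0).
$$
In case (ii), $\chi(y)=y^2-v(u_0)$, and the same computation applies to $\|Y_n\|$.

For the last claim, $\Psi(u)$ is the integral of $y^2$ against $\int_0^u\nu_r\,dr$, a submeasure of $\nu$ of mass $u$. Among submeasures of mass $\PP(|Y|>M)$, the restriction to $\{|y|>M\}$ maximizes this integral.
\end{proof}

\subsection{Proof of Lemma \ref{lemm:key}}

\begin{proof}
The function $\phi(s)=(R(s)-x)_+^2$ is the squared distance to the closed convex set $\{R\le x\}$. It is therefore convex with a $2$-Lipschitz gradient. The remainder
$$
\mathcal R=\phi(S_n)-\phi(S_{n-1})-\langle\nabla\phi(S_{n-1}),b_nY_n\rangle
$$
lies in $[0,b_n^2\|Y_n\|^2]$ and has mean $F_n(x)-F_{n-1}(x)$.

Suppose that $\|Y_n\|\le M$. If $R_{n-1}\le x-c$, then $\mathcal R=0$. If the increments are real and $R_{n-1}>x+c$, then $\mathcal R=b_n^2Y_n^2$. Lemma \ref{lemm:budget} and \eqref{eq:ranked} give, respectively,
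$$
\EE\mathcal R\le b_n^2[\Psi(p_{n-1}(x-c))+\lambda]
\qquad\text{and}\qquad
\EE\mathcal R\ge b_n^2[\Psi(p_{n-1}(x+c))-\lambda],
$$
the second inequality being for the ranked walk. Finally,
$$
p_{n-1}(x-c)\le p_n(x-2c)+\PP(|Y|>M),\qquad p_n(x+2c)\le p_{n-1}(x+c)+\PP(|Y|>M).
$$
Subadditivity of $\Psi$ and the last claim of Lemma \ref{lemm:budget} finish the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lemm:law}}

\begin{proof}
\begin{enumerate}[label=(\arabic*)]
\item \emph{Existence.} The Green function for the boundary conditions is $G(u,r)=u\wedge r-ur$ in the one-sided setting and $G(u,r)=u\wedge r$ in the radial setting. In both,
$$
G(u,u)\,G(r,r)\le G(u,r)\le G(r,r).
$$
For $0<\epsilon\le1$, consider the map $k\mapsto\int_0^1G(\cdot,r)\,v(r)/(k(r)+\epsilon)\,dr$. It is continuous and preserves the compact convex set of nonnegative $\epsilon^{-1}$-Lipschitz functions vanishing at $0$. Schauder's theorem gives a fixed point $k_\epsilon$.

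Integration by parts gives $\int(k_\epsilon')^2=\int vk_\epsilon/(k_\epsilon+\epsilon)\le1$. The $k_\epsilon$ are thus equicontinuous and bounded by $1$. The fixed point equation then shows that $k_\epsilon(u)\ge c_0G(u,u)$, where $c_0=\frac12\int G(r,r)v(r)\,dr>0$. So the integrands in that equation are dominated by $v/c_0$. A subsequential uniform limit $k$ satisfies $k=\int G(\cdot,r)\,v(r)/k(r)\,dr$, which gives the differential equation and the boundary conditions. By lower semicontinuity, $\int(k')^2\le1$.

\item \emph{Uniqueness.} Consider a maximal interval on which one solution exceeds another. Their difference is convex there and vanishes at the left endpoint. At the right endpoint it either vanishes or has zero derivative. It is therefore nonpositive, a contradiction.

\item \emph{The identity.} Since $k'$ is monotone and square integrable, $k'(u)=o(u^{-1/2})$ as $u\to0$, while $k(u)\le\sqrt u$. Thus $kk'\to0$ at $0$. The same holds at $1$, by the same argument or by the radial boundary condition. Integration by parts gives
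$$
\int_0^u(k')^2=k(u)k'(u)+\Psi(u),
$$
and letting $u\to1$ shows that $\EE Z^2=1$. For $x\in I$ and $u=\PP(Z>x)$, we have $\EE[Z(Z-x)_+]=\int_0^u(k')^2-xk(u)$. If $0<u<1$, then $k'(u)=x$ by continuity. If $u\in\{0,1\}$, then $xk(u)=0$, because in the radial setting $u=1$ forces $x=0$. In each case \eqref{eq:stein} follows.\qedhere
\end{enumerate}
\end{proof}

\section{Secondary Lemmas in the Tail Analysis}\label{app:tail}

Assumption \ref{assu:reg} is in force throughout this section. For $\ell\ge0$, the law $\nu^{[\ell]}=e^\ell\int_0^{e^{-\ell}}\nu_u\,du$ is centered and has variance $\bar w(\ell)=\int_0^\infty e^{-r}w(\ell+r)\,dr$. Put
$$
\kappa(L)=\sup_{\ell\le L}\ \bar w(\ell)^{-3/2}\int|y|^3\,d\nu^{[\ell]}\ \ge1 .
$$

\begin{lemma}\label{lemm:regular}
\begin{enumerate}[label=(\roman*)]
\item For each $\epsilon>0$ and all large $\ell$, $w(\ell+r)\le e^{\epsilon(r+1)}w(\ell)$ for all $r\ge0$. Also $\bar w\sim w$.
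\item $\Delta(\beta)=O(\beta^{2/9})$ and $\kappa(L)=O(e^L)$. If $\nu$ is symmetric, then $\kappa$ is bounded.
\item $w(L)\log L=o(\Lambda(L))$ and $\Lambda(L+O(\log L))\sim\Lambda(L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $w$ is nondecreasing, iterating the assumption gives $w(L+O(\log L))\sim w(L)$. In particular $w(\ell+1)/w(\ell)\to1$, which gives the bound in (i). Dominated convergence then yields $\int_0^\infty e^{-r}w(\ell+r)^qdr\sim w(\ell)^q$ for every $q>0$. The case $q=1$ completes (i), and the case $q=3/2$ bounds $\kappa$ for symmetric $\nu$.

Since $y_\pm=O(v)$ near $u=0$, the case $q=4$ shows that $\EE Y^4<\infty$. As $\bar w\ge1$, we get $\kappa(L)\le e^L\EE|Y|^3$. Moreover $\Psi(u)\le(u\,\EE Y^4)^{1/2}$ and $\EE[Y^2;|Y|>M]\le M^{-2}\EE Y^4$. The choice $M=\beta^{-1/9}$ proves (ii).

For (iii), note that $\Lambda(L)\ge C\log L\cdot w(L-C\log L)$ for every fixed $C$ and all large $L$. This gives the first claim, and the second follows from it.
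\end{proof}

\begin{lemma}\label{lemm:quantile}
Let $Q(\ell)=k'(e^{-\ell})$. For large $\ell$, $Q$ is continuous and strictly increasing, and $\PP(Z>Q(\ell))=e^{-\ell}$. There is a function $\sigma$, eventually positive with $\sigma(\ell)^{-2}=O(\ell)$, such that
$$
Q(\ell)^2\sim2\Lambda(\ell),\qquad Q(\ell+2)-Q(\ell)\sim2\sigma(\ell),\qquad \EE(Z-Q(\ell))_+^2\sim2e^{-\ell}\sigma(\ell)^2 .
$$
If $w(\ell)\asymp\ell^\gamma$ with $\gamma>0$, then $\Lambda^{-1}(Q(\ell)^2/2)=\ell+O(1)$.
\end{lemma}

\begin{proof}
Let $g(\ell)=e^\ell k(e^{-\ell})=\int_0^\infty e^{-r}Q(\ell+r)\,dr$ and $\sigma=w/g$. The equation $kk''=-v$ becomes
$$
Q'=\sigma,\qquad g'=g-Q\ge0 .
$$
Both $Q$ and $w$ are positive beyond some $\ell_0$, which gives the first assertions. For $\ell\ge\ell_0$ we have $(Qg)'=w+Q(g-Q)\ge w$, so $g^2\ge Qg\ge\Lambda-\Lambda(\ell_0)$. Since $g$ is nondecreasing,
$$
g(\ell)-Q(\ell)=\int_0^\infty e^{-r}\sigma(\ell+r)\,dr\le\frac{\bar w(\ell)}{g(\ell)} .
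$$
It follows that $g'/g=1-Q/g=O(w/\Lambda)=o(1)$, and that
\begin{equation}\label{eq:Q}
(Q^2/2)'=wQ/g=w-O(w^2/\Lambda).
\end{equation}
Hence $g^2\sim Q^2\sim2\Lambda$, and $\sigma^{-2}\sim2\Lambda/w^2\le2\ell/w=O(\ell)$.

For fixed $r\ge0$ the ratio $\sigma(\ell+r)/\sigma(\ell)$ tends to $1$. For large $\ell$ it is at most $e^{(r+1)/4}$, by Lemma \ref{lemm:regular}(i). Therefore $Q(\ell+r)-Q(\ell)\sim r\sigma(\ell)$ for $r>0$, and dominated convergence gives
$$
\EE(Z-Q(\ell))_+^2=e^{-\ell}\int_0^\infty e^{-r}\big(Q(\ell+r)-Q(\ell)\big)^2dr\sim2e^{-\ell}\sigma(\ell)^2 .
$$
If $w\asymp\ell^\gamma$, then integrating \eqref{eq:Q} gives $Q^2/2=\Lambda(\ell)+O(\ell^\gamma)$. Since $\Lambda'\asymp\ell^\gamma$, this equals $\Lambda(\ell+O(1))$.
\end{proof}

\begin{lemma}\label{lemm:relay}
Suppose that $L\to\infty$ and $L\kappa(L)^2=o(N)$. There are real martingale differences $Y_1,\dots,Y_N$, each with distribution $\nu$, such that
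$$
\PP\Big(Y_1+\dots+Y_N\ge(1-o(1))\sqrt{2N\Lambda(L)}\Big)\ge e^{-L}.
$$
\end{lemma}

\begin{proof}
Fix $\epsilon\in(0,1)$, and then $H$ so large that $\tau=\sqrt{2H(1-\epsilon)}$ satisfies $\bar\Phi(\tau)\ge2e^{-H}$. Let $m=\lfloor L/H\rfloor$, $w_j=\bar w(jH)$ and $\Sigma=\sum_{0\le j<m}w_j$. Since $m=o(N)$, we can divide $\{1,\dots,N\}$ into $m$ consecutive blocks with lengths
$$
n_j\ge(1-\epsilon)\frac{Nw_j}{\Sigma}+\frac{\epsilon N}{2m}.
$$
We construct decreasing events $A_j$, with $A_j$ determined before block $j$ and $\PP(A_j)=e^{-jH}$. Let $A_0$ be the whole space. On $A_j$, draw the increments of block $j$ independently from $\nu^{[jH]}$. Off $A_j$, draw them independently from $(1-e^{-jH})^{-1}\int_{e^{-jH}}^1\nu_u\,du$. Both laws are centered and their mixture is $\nu$, so we obtain martingale differences with marginals $\nu$.

By the Berry--Esseen theorem, conditionally on $A_j$ the block sum is at least $\tau\sqrt{n_jw_j}$ with probability at least $\bar\Phi(\tau)-\kappa(L)/\sqrt{n_j}$. This exceeds $e^{-H}$ for large $N$, uniformly in $j$. Thin this event with an independent coin to obtain $A_{j+1}\subset A_j$ of probability $e^{-(j+1)H}$.

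We have $\PP(A_m)\ge e^{-L}$. Since $w$ is nondecreasing and $\bar w\ge w$, we also have $H\Sigma\ge\Lambda(L-2H)$. On $A_m$ the total sum is at least
$$
\tau\sum_j\sqrt{n_jw_j}\ge\tau\sqrt{(1-\epsilon)N\Sigma}\ge(1-\epsilon)\sqrt{2N\Lambda(L-2H)} .
$$
Use Lemma \ref{lemm:regular}(iii) and let $\epsilon\downarrow0$ slowly.
\end{proof}

\end{document}
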